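# Identifying Combination Treatment Effects with Repeated Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse explanation names the cheapest dose that would have reversed a negative outcome. For a single treatment, Marchese et al. (2026) showed that one explanation per unit identifies the dose-response curve, even if nobody is ever treated. We ask how many explanations per unit are needed when $d$ treatments can be combined. Each unit has its own monotone, convex success region, with no restriction on how regions vary across units. It reports its cheapest successful combination under $k$ recorded sets of cost weights. We prove that the dose-response surface is identified if and only if $k\ge\lceil d/2\rceil$. Below this threshold, for every $\varepsilon>0$, two populations generate exactly the same data although a given dose succeeds with probability at most $\varepsilon$ in one and at least $1-\varepsilon$ in the other. More generally, for $d\ge2$, the joint laws of $r$ potential outcomes require exactly $r\lceil d/2\rceil$ explanations. Adaptive questioning does not lower these numbers. Identification comes from an explicit pseudo-outcome in which one explanation measures two dimensions of curvature.

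## 1 Introduction

Treatments are often given in combination, and many combinations of interest have never been assigned. Outcomes alone say little about them. Marchese, Berrevoets, Martin and Verboven [1] proposed a second source of evidence: explanations of what would have made a failed unit succeed.

**Recourse can identify a curve that is never sampled.** In the scalar threshold model of [1], an explanation reveals the smallest effective dose. Their positivity condition requires only some treatment mass below that dose, so it holds when every unit receives the lowest dose. A single explanation then gives the unit's entire response curve.

**With several treatments, the explanation depends on the costs.** The threshold becomes a frontier of effective combinations. An explanation selects one point on it, according to the current prices or burdens of the treatments. Asking again under different costs reveals another point. No finite number of answers recovers a general frontier, and each new unit has a different one. It is therefore unclear whether any fixed number of answers per unit determines the population response.

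**The number of explanations needed is half the number of treatments.** A hyperplane in $\mathbb R^d$ is determined by $d$ points, which might suggest that about $d$ answers are needed. The exact number is $\lceil d/2\rceil$. A cross-section suffices for two treatments and fails for three. Two answers per unit suffice for four treatments and fail for five.

**Contributions.** We determine this threshold for every weighted $\ell_q$ cost with $1\le q<\infty$.

*Identification.* We construct a pseudo-outcome from $\lceil d/2\rceil$ explanations whose mean converges to the dose-response surface at every dose. The frontiers need not be smooth (Proposition 1).

*Sharp impossibility.* With fewer explanations, success probabilities arbitrarily close to 0 and to 1 can be observationally equivalent (Proposition 2).

*Cross-world effects.* The threshold for $r$ potential outcomes is exactly $r\lceil d/2\rceil$. In particular, $2\lceil d/2\rceil$ explanations identify the fraction of units helped by switching between two combinations, which a randomized trial generally cannot.

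## 2 Dose-Response Surfaces Without Treated Units: Problem Formulation

**Structural model.** Let $\mathcal T=[0,1]^d$ with $d\ge2$. As in [1], binary potential outcomes are $Y(t)=f_Y(\mathbf X,t,U_Y)$. A unit's *success region* is the random closed set
$$K=\{t\in\mathcal T:Y(t)=1\}.$$
Every unit receives $T=0$. We condition throughout on $\mathbf X=\mathbf x_0$ and omit it from the notation.

**Weighted recourse.** Fix a known $q\in[1,\infty)$ and put $c(t)=(t_1^q,\dots,t_d^q)$. Set $m=d-1$ and parametrize the normalized cost weights by
$$\Delta=\Big\{u\in\mathbb R^m:u_j>0,\ \textstyle\sum_j u_j<1\Big\},\qquad p(u)=\Big(u,\,1-\textstyle\sum_j u_j\Big).$$
For $K\neq\emptyset$, the recourse and its cost are
$$R_K(u)=\arg\min_{t\in K}\,p(u)\cdot c(t),\qquad e_K(u)=\min_{t\in K}\,p(u)\cdot c(t).\tag{1}$$
Every affine function on $\mathbb R^m$ equals $p(\cdot)\cdot s$ for a unique $s\in\mathbb R^d$. The coordinates of $s$ are its values at the vertices of $\Delta$. From now on, subscripts on $u$ and $t$ index vectors.

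**Data and explanations.** Each unit has $k$ recorded weight vectors $u_1,\dots,u_k\in\Delta$. We use the observable strata of [1]. Units with $0\in K$ have $Y=1$. Units with $K=\emptyset$ give a confounder-side recourse, recorded as $\mathrm{CR}=1$. All others have $\mathrm{TR}=1$ and report $R_K(u_1),\dots,R_K(u_k)$.

**Assumptions.**

- **(A1) Monotone convex response.** $K$ is convex, and $t\in K$, $t\le t'\in\mathcal T$ imply $t'\in K$. *Increasing or blending successful doses preserves success.*
- **(A2) Unique faithful recourse.** If $K\ne\emptyset$, the minimizer in (1) is unique for every $u\in\Delta$ and is reported exactly. *For $q>1$, uniqueness follows from (A1).*
- **(A3) Exogenous costs.** $(u_1,\dots,u_k)$ is independent of $K$. *Costs may depend on the covariates, but not on the unit's residual response.*
- **(A4) Cost positivity.** $(u_1,\dots,u_k)$ has a density $\pi$ that is positive almost everywhere on $\Delta^k$. *Costs vary although treatments do not.*

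**Goal.** We seek the surface $\mu(t)=P(Y(t)=1)$ and, more generally, the law of $(Y(t_1),\dots,Y(t_r))$. A *population* is a law for $K$ satisfying (A1)–(A2). A quantity is *identified* if any two populations with the same data distribution agree on it.

**Theorem 1.** *Assume (A1)–(A4) and let $r\ge1$. The law of $(Y(t_1),\dots,Y(t_r))$ is identified for all $t_1,\dots,t_r\in\mathcal T$ if and only if*
$$k\ \ge\ r\,\lceil d/2\rceil .$$

Sections 3 and 4 prove the two directions. We write $\kappa=\lceil d/2\rceil$.

## 3 Identification from Repeated Recourse

We express failure at a dose as a curvature integral, and then evaluate that integral using only $\kappa$ reports at a time.

**Each recourse reveals a tangent plane.** The following is the classical duality between a feasible set and its cost function [2].

**Lemma 1.** *Let $K\ne\emptyset$ satisfy (A1)–(A2).*

*(a) $R_K$ is continuous and $e_K$ is concave and $C^1$. The tangent of $e_K$ at $u$ is $p(\cdot)\cdot c(R_K(u))$.*

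*(b) A dose $t\in\mathcal T$ belongs to $K$ if and only if $p(u)\cdot c(t)\ge e_K(u)$ for all $u\in\Delta$.*

*Proof.* (a) Limits of minimizers are minimizers, so compactness and uniqueness give continuity. A minimum of affine functions is concave. The remaining claims follow from
$$(p(u')-p(u))\cdot c(R_K(u'))\le e_K(u')-e_K(u)\le(p(u')-p(u))\cdot c(R_K(u)).$$

(b) Necessity is immediate. The set $S=c(K)+\mathbb R^d_+$ is closed, and it is convex because $K$ and the coordinates of $c$ are convex. If $t\notin K$, monotonicity gives $c(t)\notin S$. A vector strictly separating $c(t)$ from $S$ has nonnegative coordinates. Since $c(K)$ is compact, a small perturbation makes them positive while preserving the separation. Normalizing gives the required $u$. $\square$

**Reduction to even dimension.** If $d$ is odd, add a placebo treatment by replacing $K$ with $K\times[0,1]$. For each report, draw an independent $\gamma\sim\mathrm{Unif}(0,1)$ and use the weights $((1-\gamma)p(u),\gamma)$. The new recourse is $(R_K(u),0)$, which is known. Assumptions (A1)–(A4) and the value of $\kappa$ are preserved. For the rest of this section, therefore,
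$$d=2\kappa,\qquad m=1+2(\kappa-1).$$

**Success is the sign of a minimum.** Fix a dose $t$ and a large $\lambda>0$. Define
$$f(u)=\lambda\big(p(u)\cdot c(t)-e_K(u)\big)+b(u),\qquad b(u)=-\sum_{j=1}^d\log p_j(u).\tag{2}$$
This function is convex and $C^1$, and a report at $u$ reveals both $f(u)$ and $\nabla f(u)$. By Lemma 1(b),
$$t\in K\ \Rightarrow\ f>0,\qquad t\notin K\ \Rightarrow\ \min f\to-\infty\ \text{ as }\lambda\to\infty.\tag{3}$$
Since $f\ge b-\lambda$, the set $\{f\le0\}$ lies in the compact convex set $Z=\{b\le\lambda\}\subset\Delta$, which does not depend on $K$.

**One report measures two dimensions of curvature.** The mixed discriminant of symmetric $m\times m$ matrices is
$$D(M_1,\dots,M_m)=\frac1{m!}\sum_{\sigma,\tau\in S_m}\operatorname{sgn}\sigma\,\operatorname{sgn}\tau\prod_{i=1}^m(M_i)_{\sigma(i)\tau(i)}.$$
It is symmetric and multilinear, with $D(M,\dots,M)=\det M$ and $mD(N,M,\dots,M)=\operatorname{tr}(N\operatorname{cof}M)$.

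Let $m\ge2$, let $g$ be smooth, and let $\varphi$ be smooth with compact support. With constant matrices in the omitted slots,
$$\int\varphi\,D(\nabla^2g,\nabla^2g,\dots)\,du=-\int D(\nabla g\nabla g^\top,\nabla^2\varphi,\dots)\,du.\tag{4}$$
This is the identity behind the very weak Hessian [3]. To verify it, write $D(M,N,\dots)=\Gamma_{ijab}M_{ia}N_{jb}$, summing over repeated indices. The array $\Gamma$ is antisymmetric in $(i,j)$ and in $(a,b)$. With subscripts denoting derivatives, integration by parts in $a$ and then in $j$ gives
$$\int\Gamma_{ijab}\,\varphi g_{ia}g_{jb}=-\int\Gamma_{ijab}\,\varphi_ag_ig_{jb}=\int\Gamma_{ijab}\,\varphi_{aj}g_ig_b=-\int\Gamma_{ijab}\,g_ig_a\varphi_{jb}.$$
The terms containing $g_{jba}$ and $g_{ij}$ vanish by antisymmetry.

The left side of (4) contains two Hessian factors, while the right side involves only a gradient at one point. This is the source of the factor one half.

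**The recourse statistic.** Fix a smooth $\Theta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Fix a smooth, even probability density $\psi$ supported in the unit ball of $\mathbb R^m$. Put
$$\psi_h(a)=h^{-m}\psi(a/h),\qquad\bar\psi(\xi)=\int_0^1s^{m-1}\psi(s\xi)\,ds.$$
Then $\operatorname{div}(\bar\psi(\xi)\xi)=\int_0^1\frac{d}{ds}[s^m\psi(s\xi)]\,ds=\psi(\xi)$. Define the matrix field
$$W_f=-m\,\Theta'(f)\,\bar\psi(\nabla f)\,\nabla f\nabla f^\top,$$
which is supported in $Z$. Writing $\xi_l=\nabla f(u_l)$, set
$$\Phi=(-1)^{\kappa-1}D\Big(W_f(u_1),\ \xi_2\xi_2^\top,\nabla^2\psi_h(u_2-u_1),\ \dots,\ \xi_\kappa\xi_\kappa^\top,\nabla^2\psi_h(u_\kappa-u_1)\Big).\tag{5}$$
For given $t,\lambda,h$, this is computable from $\kappa$ reports.

**Proposition 1 (Identification under cost positivity).** *Assume (A1)–(A4) with $k=r\kappa$. Split the reports into $r$ blocks of size $\kappa$, and let $\Phi^{(i)}$ be the statistic (5) for dose $t_i$ and block $i$. Then*
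$$P\big(Y(t_1)=\dots=Y(t_r)=0\big)=\lim_{\lambda\to\infty}\lim_{h\to0}\mathbb E\left[\mathrm{CR}+\mathrm{TR}\cdot\frac{\prod_{i=1}^r\Phi^{(i)}}{\pi(u_1,\dots,u_k)}\right].\tag{6}$$

We use a standard fact about Monge–Ampère measures [4, Section 2.1]. For a convex function $g$ on an open convex set $G$, the formula $\mathrm{MA}(g)(E)=|\partial g(E)|$ defines a Radon measure. It equals $\det\nabla^2g\,du$ when $g$ is $C^2$. If convex $g_n\to g$ locally uniformly, then $\mathrm{MA}(g_n)\to\mathrm{MA}(g)$ against continuous functions of compact support.

*Proof.* Fix $K\neq\emptyset$, $t$ and $\lambda$. Choose $\rho>0$ with $3\rho<\operatorname{dist}(Z,\partial\Delta)$. Let $G$ be the open $\rho$-neighborhood of $Z$, and take $h<\rho$.

*Step 1: a continuous curvature functional.* For convex functions on $G$, define by polarization
$$\mathrm{MA}(g_1,\dots,g_m)=\frac1{m!}\sum_{\emptyset\ne S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\,\mathrm{MA}\Big(\sum_{i\in S}g_i\Big).$$
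Choose a basis $(C_\alpha)$ of the symmetric matrices consisting of positive semidefinite matrices. For a continuous field $W=\sum_\alpha W_\alpha C_\alpha$ supported in $Z$, let
$$J(W;g_2,\dots,g_m)=\sum_\alpha\int W_\alpha\,d\,\mathrm{MA}\big(\tfrac12u^\top C_\alpha u,\,g_2,\dots,g_m\big).$$
For smooth arguments, $J=\int D(W,\nabla^2g_2,\dots,\nabla^2g_m)\,du$. Subgradients are bounded by Lipschitz constants, so $|J|$ is at most $\|W\|_\infty$ times a constant depending only on $m$ and the Lipschitz constants of the $g_i$. Together with the quoted fact, this makes $J$ continuous under uniform convergence of $W$ and of uniformly Lipschitz $g_i$.

*Step 2: two identities.* Write $f_a=f(\cdot+a)$. We claim that
$$\int_{\Delta^\kappa}\Phi=\int J(W_f;f_{a_2},f_{a_2},\dots,f_{a_\kappa},f_{a_\kappa})\prod_{l=2}^\kappa\psi_h(a_l)\,da_l,\tag{7}$$
$$J(W_f;f,\dots,f)=\int\Theta(f)\,\psi(\nabla f)\,d\,\mathrm{MA}(f)=:I_\lambda.\tag{8}$$

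Suppose first that $f$ is smooth. Applying (4) in each of $u_2,\dots,u_\kappa$ and substituting $a_l=u_l-u_1$ gives (7). For (8), let $V=(\operatorname{cof}\nabla^2f)\,\bar\psi(\nabla f)\nabla f$. The cofactor matrix of a Hessian is divergence-free, so $\operatorname{div}V=\psi(\nabla f)\det\nabla^2f$. Hence
$$J(W_f;f,\dots,f)=-\int\nabla(\Theta\circ f)\cdot V=\int\Theta(f)\,\psi(\nabla f)\det\nabla^2f.$$

In general, apply these identities to $f*\psi_\delta$ with $\delta<\rho$, taking $u_1\in G$. These functions are smooth and convex, and they converge to $f$ in $C^1$ on the closed $2\rho$-neighborhood of $Z$. They dominate $f$ by Jensen's inequality, so their weights are still supported in $Z$. By Step 1 and the quoted fact, both sides of (7) and (8) converge as $\delta\to0$.

*Step 3: the limits.* On the $2\rho$-neighborhood of $Z$, the gradient of $f$ is bounded independently of $K$. Thus $\Phi$ is bounded for fixed $\lambda,h$. Moreover, (7) and (8) show that $\int\Phi$ is bounded uniformly in $K$ and $h$, and tends to $I_\lambda$ as $h\to0$.

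Because $f\to\infty$ at $\partial\Delta$, its gradient maps $\Delta$ onto $\mathbb R^m$. The image of $\mathrm{MA}(f)$ under $\nabla f$ is therefore Lebesgue measure. Consequently $\psi(\nabla f)\,\mathrm{MA}(f)$ is a probability measure, and $0\le I_\lambda\le1$. This measure is carried by $\{|\nabla f|\le1\}$, where convexity gives
$$f\le\min f+\operatorname{diam}\Delta\le\min f+2.$$
So $I_\lambda=0$ if $f>0$, and $I_\lambda=1$ if $\min f\le-3$. By (3), $I_\lambda\to\mathbf 1\{t\notin K\}$.

*Step 4: averaging over units.* By (A3)–(A4), on $\{\mathrm{TR}=1\}$,
$$\mathbb E\Big[\pi^{-1}\prod_i\Phi^{(i)}\,\Big|\,K\Big]=\prod_i\int_{\Delta^\kappa}\Phi^{(i)}.$$
Apply dominated convergence, first in $h$ and then in $\lambda$. Units with $\mathrm{CR}=1$ fail at every dose, and units with $Y=1$ succeed at every dose. This gives (6). $\square$

**From failure probabilities to the full law.** Surplus reports can be discarded, with $\pi$ replaced by its marginal. Applying (6) to each subset of the doses and using inclusion–exclusion identifies their joint law. This proves the sufficiency half of Theorem 1.

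**A pseudo-outcome for the surface.** For $r=1$, the statistic
$$\tilde y(t)=1-\mathrm{CR}-\mathrm{TR}\cdot\Phi/\pi$$
has mean converging to $\mu(t)$. It has the same form as the scalar pseudo-outcome of [1].

When $d=2$ and $|f'|\ge1$, it uses $\Phi=-\frac12\Theta'(f)|f'|$. This is the integrand in Rice's formula for counting level crossings [5]. The corresponding geometric fact is that a point outside a planar convex body lies on two supporting lines, while an interior point lies on none.

## 4 Non-Identification Below the Threshold

We construct populations whose cost functions are locally quadratic. A report then reveals one matrix–vector product, and success is the sign of a determinant.

**Few products can hide the sign of a determinant.** In this section $d\ge2$ has either parity. Write a symmetric $d\times d$ matrix as
$$A=\begin{pmatrix}H&a\\a^\top&a_0\end{pmatrix}.$$
On $\Omega=\{A:H\succ0\}$, define
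$$\zeta(A)=a_0-a^\top H^{-1}a=\frac{\det A}{\det H},\qquad\Omega_\pm=\{\pm\zeta>0\}.$$

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are compactly supported probability measures $P_0,P_1$ on $\Omega$ such that*

*(a) $P_0(\Omega_-)\ge1-\varepsilon$ and $P_1(\Omega_+)\ge1-\varepsilon$;*

*(b) $(Av_1,\dots,Av_n)$ has the same law under $P_0$ and $P_1$ whenever $2n<d$ and $v_1,\dots,v_n\in\mathbb R^d$.*

The proof uses two published results. Let $\partial$ be the symmetric matrix of operators $\frac12(1+\delta_{ij})\,\partial/\partial A_{ij}$. The symmetric Cayley identity [6] states that on positive definite matrices, for every complex $w$,
$$\det(\partial)(\det A)^w=w\big(w+\tfrac12\big)\cdots\big(w+\tfrac{d-1}2\big)(\det A)^{w-1}.\tag{9}$$
The Markov–Kakutani–Day theorem [7] implies that a solvable group of continuous affine maps of a nonempty compact convex set, in a Hausdorff locally convex space, has a common fixed point.

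*Proof.* Let $\mathcal N=\{\det(\partial)\varphi:\varphi\in C_c^\infty(\Omega;\mathbb R)\}$ and $s=\operatorname{sgn}\zeta$. Every element of $\mathcal N$ integrates to zero.

*Step 1: elements of $\mathcal N$ are invisible.* For $w_1,\dots,w_n\in\mathbb R^d$, the matrix $\Xi=\frac12\sum_l(v_lw_l^\top+w_lv_l^\top)$ has rank at most $2n<d$. Integration by parts gives
$$\int e^{i\sum_lw_l^\top Av_l}\det(\partial)\varphi\,dA=\det(-i\Xi)\int e^{i\operatorname{tr}(\Xi A)}\varphi\,dA=0.\tag{10}$$

*Step 2: they can detect $\Omega_+$.* For $\operatorname{Re}w>d$, the function $(\det A)^w\mathbf 1_{\Omega_+}$ is $C^d$ on $\Omega$. By (9),
$$(-1)^d\int_{\Omega_+}(\det A)^w\det(\partial)\varphi=w\big(w+\tfrac12\big)\cdots\big(w+\tfrac{d-1}2\big)\int_{\Omega_+}(\det A)^{w-1}\varphi.$$
Both sides are holomorphic for $\operatorname{Re}w>0$, so the equality holds there. Change to the coordinates $(H,a,\zeta)$, which have unit Jacobian, and let $w\downarrow0$. Since $w\zeta^{w-1}d\zeta$ on $(0,\infty)$ tends to a point mass at zero,
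$$(-1)^d\int_{\Omega_+}\det(\partial)\varphi=\frac{(d-1)!}{2^{d-1}}\int\frac{\varphi|_{\zeta=0}}{\det H}\,dH\,da.\tag{11}$$
The right side is nonzero for a suitable $\varphi\ge0$.

*Step 3: amplification.* We claim that some $\nu\in\mathcal N$ satisfies
$$\int s\nu>(1-\varepsilon)\|\nu\|_1.\tag{12}$$
Otherwise, by the Hahn–Banach theorem, the set
$$\mathcal G=\Big\{g\in L^\infty(\Omega):\|g\|_\infty\le1-\varepsilon,\ \int(s-g)\nu=0\text{ for all }\nu\in\mathcal N\Big\}$$
is nonempty. It is also convex and weak-* compact.

Consider the maps $A\mapsto L^\top AL$, where $L$ is upper triangular with positive diagonal. They preserve $\Omega$ and $s$ and have constant Jacobian. They preserve $\mathcal N$ because
$$\det(\partial)\big[\varphi(L^\top AL)\big]=(\det L)^2\,(\det(\partial)\varphi)(L^\top AL).$$
This solvable group therefore acts on $\mathcal G$ by weak-* continuous affine maps, and it fixes some $g\in\mathcal G$.

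By Cholesky factorization, $L\mapsto L^\top\operatorname{diag}(1,\dots,1,\pm1)L$ is a diffeomorphism from the group onto $\Omega_\pm$. Invariance and Fubini's theorem show that $g$ is almost everywhere constant on each of $\Omega_\pm$. Thus $s-g=\alpha_0+\alpha_1\mathbf 1_{\Omega_+}$ with $\alpha_1\ge2\varepsilon$. It follows that $\int_{\Omega_+}\nu=0$ for every $\nu\in\mathcal N$, contradicting (11).

*Step 4: the two laws.* Take $\nu$ satisfying (12). Let $P_1$ and $P_0$ have densities $2\nu_+/\|\nu\|_1$ and $2\nu_-/\|\nu\|_1$. Then (12) reads $P_1(\Omega_+)-P_0(\Omega_+)>1-\varepsilon$, which gives (a). Equality of characteristic functions in (10) gives (b). $\square$

**Convex functions generate success regions.** The next lemma, proved in Appendix A, places these matrices inside the causal model.

**Lemma 3.** *Fix $t_1\in(0,1)^d$. For all sufficiently small $\eta>0$, depending only on $t_1,q,d$, the following holds. If $F:\mathbb R^m\to\mathbb R$ is smooth and*
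$$0\preceq\nabla^2F\preceq3I,\qquad|F(0)|\le2,\qquad|\nabla F(0)|\le2,$$
*then there is a nonempty region $K_F$ satisfying (A1)–(A2), with $0\notin K_F$ and*
$$e_{K_F}(u)=p(u)\cdot c(t_1)-\eta F(u)\qquad(u\in\Delta).$$
*Its recourse at $u$ is determined by $u$, $F(u)$ and $\nabla F(u)$.*

**Proposition 2 (Failure below the threshold).** *Fix $r\ge1$ and $t_1\in(0,1)^d$. There are doses $t_2,\dots,t_r$ such that, for every $\varepsilon\in(0,1)$, two populations have the following properties.*

*(a) Every unit has $\mathrm{TR}=1$.*

*(b) For all $k<r\kappa$ and $u_1,\dots,u_k\in\Delta$, the reports $(R_K(u_1),\dots,R_K(u_k))$ have the same law in both.*

*(c) With probability at least $1-\varepsilon$, the sum $\sum_iY(t_i)$ is even in the first population and odd in the second.*

*For $r=1$, the two values of $\mu(t_1)$ are at most $\varepsilon$ and at least $1-\varepsilon$.*

*Proof.* Choose disjoint closed balls $B_1,\dots,B_r\subset\Delta$ with centers $\bar u_i$ and a common radius $\rho$. Define $t_i$ by the identity of affine functions
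$$p(u)\cdot\big(c(t_i)-c(t_1)\big)=\eta\big(|u-\bar u_i|^2-|u-\bar u_1|^2\big),\tag{13}$$
where $\eta$ is small enough for Lemma 3 and for every $t_i$ to lie in $\mathcal T$.

Take $P_0,P_1$ from Lemma 2 with error $\varepsilon/r$. Multiplying all matrices by a positive constant preserves that lemma's conclusions. We may therefore assume $\alpha I\preceq H\preceq I$ on both supports, for some $\alpha\in(0,1]$.

*Step 1: one matrix in each ball.* Let $\chi(v)=\Theta\big(N^{-1}\log(|v|/\rho)\big)$, with $\chi(0)=1$. This smooth cutoff equals 1 near zero and vanishes for $|v|\ge\rho$. For large $N$,
$$4|v|\,|\nabla\chi|+|v|^2\,\|\nabla^2\chi\|\le\alpha/2.$$
For $\sigma>0$, put $Q_A(v)=(v,\sigma)^\top A(v,\sigma)$ and $E_A(v)=Q_A(v)-|v|^2$. Given matrices $A_1,\dots,A_r$ in the two supports, define
$$F(u)=|u-\bar u_1|^2+\sum_{i=1}^r\chi(u-\bar u_i)\,E_{A_i}(u-\bar u_i).$$
Inside $B_i$,
$$\nabla^2F=2(1-\chi)I+2\chi H_i+\big[\nabla\chi\nabla E_{A_i}^\top+\nabla E_{A_i}\nabla\chi^\top+E_{A_i}\nabla^2\chi\big].$$
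At $\sigma=0$ we have $|E_{A_i}|\le|v|^2$ and $|\nabla E_{A_i}|\le2|v|$, so the bracket has norm at most $\alpha/2$. By compactness, its norm is at most $\alpha$ for small $\sigma$, uniformly over the supports. Thus $\alpha I\preceq\nabla^2F\preceq3I$ everywhere. Near the origin $F=|u-\bar u_1|^2$, so Lemma 3 applies.

*Step 2: each matrix controls one outcome.* By Lemma 1(b) and (13), $t_i\in K_F$ exactly when the convex function
$$F(u)+|u-\bar u_i|^2-|u-\bar u_1|^2$$
is nonnegative on $\Delta$. On a fixed neighborhood of $\bar u_i$, this function equals $Q_{A_i}(u-\bar u_i)$. For uniformly small $\sigma$, that neighborhood contains the critical point $\bar u_i-\sigma H_i^{-1}a_i$. The global minimum is therefore $\sigma^2\zeta(A_i)$, and
$$Y(t_i)=\mathbf 1\{\zeta(A_i)\ge0\}.\tag{14}$$

*Step 3: the populations.* Draw $\omega\in\{0,1\}^r$ uniformly among the strings of even sum for the first population, and of odd sum for the second. Given $\omega$, draw $A_i\sim P_{\omega_i}$ independently and set $K=K_F$. Part (a) follows from Lemma 3. Part (c) follows from (14) and a union bound.

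For (b), some ball $B_i$ contains at most $\kappa-1<d/2$ of the points $u_l$. The reports depend on $A_i$ only through the products $A_i(u_l-\bar u_i,\sigma)$ at those points. By Lemma 2(b), the law of these products does not depend on $\omega_i$. They are thus independent of $(A_j)_{j\ne i}$ and have the same law in both populations. The remaining bits $(\omega_j)_{j\ne i}$ are uniform in both populations, so $(A_j)_{j\ne i}$ also has the same law. $\square$

Integrating (b) against $\pi$ completes the proof of Theorem 1.

**Adaptive questions do not help.** Suppose each weight vector is chosen from the earlier answers and an independent random seed. We claim that the history after $j$ questions, together with the answers at any $k-j$ fixed weights, has the same law in both populations. For $j=0$ this is Proposition 2(b).

For the induction step, approximate the next weight by countably valued functions of the history. Splitting according to their values gives equality of laws for each approximation. Continuity of $R_K$ passes this equality to the limit. Taking $j=k$ proves the claim.

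**The gap cannot equal one.** By Lemma 1(b), $\mu(t)=1$ holds exactly when $P(\mathrm{CR}=1)=0$ and the reported cost almost surely does not exceed $p(u)\cdot c(t)$. One report per unit determines this. Hence $\varepsilon=0$ is impossible in Proposition 2 when $r=1$.

## 5 Related Work

**Dose-response estimation without overlap.** The closest work is [1], from which we take the use of recourse as causal evidence, the strata, and the form of the pseudo-outcome. That paper treats scalar doses, where cost weights play no role in the reported threshold. Recent methods for vector treatments address limited overlap through decomposition or extrapolation [8, 9]. Koch and Imai [10] identify joint potential-outcome laws through support restrictions. Our identification instead uses cost variation and covers all monotone convex regions with unique recourse.

**Recovering sets from optimal responses.** Dissanayake and Dutta [11] reconstruct one convex classifier from many closest counterfactuals. Otto et al. [12] count the queries needed to extract one linear classifier. Here each region is queried only $k$ times and is never recovered.

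For $q=1$, our data are the input demands of cost-minimizing firms. Aguiar, Allen and Kashaev [13] identify heterogeneous production sets from prices and optimized values when the sets are nested. With quantities observed and prices exogenous, Theorem 1 removes nesting. It gives the exact panel length needed to identify the share of firms for which an input bundle is sufficient. To our knowledge, this threshold is new in both literatures.

**Mathematical antecedents.** Identity (4) is known [3]. Pairing curvature factors is the mechanism of the Chern–Gauss–Bonnet theorem, and averaging curvature integrals is standard for random fields [5]. Hiding a perturbation by making its Fourier transform vanish on an algebraic hypersurface comes from the Cramér–Wold literature [14]. Our contributions are the $\lceil d/2\rceil$-report formula, the amplification in Lemma 2, and the matching thresholds that follow.

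## 6 Conclusion

Recourse can identify the effects of treatment combinations in a population that has never been treated. The surface requires exactly $\lceil d/2\rceil$ explanations per unit, and joint laws at $r$ doses require exactly $r$ times as many. Below these thresholds, the ambiguity can approach the whole unit interval, however many units are observed.

## 7 Discussion

### 7.1 Limitations

**The result concerns identification.** We give no convergence rates or experiments. For $d\ge3$, the weights in (5) are signed and grow as $h\to0$, so estimation may require large samples. Proposition 2 is a worst-case statement, and particular populations or parametric models may need fewer reports.

**Reports must be exact and comparable.** A unit's region must stay fixed across its reports, and the cost weights must be known. The cost family also matters. Under the limiting cost $\max_jp_jt_j$, one report with weights inversely proportional to the coordinates of an interior dose decides whether that dose succeeds.

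### 7.2 Future work

**Ties and rates.** For $q>1$, Theorem 1 covers every monotone convex region, including polyhedra. For $q=1$, assumption (A2) excludes frontiers with tied optima, and we do not know whether allowing ties raises the threshold. The optimal estimation rate at the threshold is also open.

## A Proof of Lemma 3

Constants $C$ below depend only on $t_1,q,d$.

**Construction.** For $u\in\overline\Delta$, let $\ell(u)\in\mathbb R^d$ represent the tangent of $F$ at $u$:
$$p(v)\cdot\ell(u)=F(u)+\nabla F(u)\cdot(v-u)\qquad\text{for all }v.$$
The hypotheses give $|\ell(u)|\le C$. Define $t(u)$ by $c(t(u))=c(t_1)-\eta\ell(u)$. For small $\eta$, these points lie in a fixed closed ball inside $(0,1)^d$, on which $c$ is $C^2$ and bi-Lipschitz. Set
$$K_F=\big(\operatorname{conv}\{t(u):u\in\overline\Delta\}+\mathbb R_+^d\big)\cap\mathcal T.$$
This set is compact and nonempty, satisfies (A1), and excludes zero. It depends continuously on $F\in C^1(\overline\Delta)$ in the Hausdorff metric, so it is measurable when $F$ is random.

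**Optimality.** For $u,u'\in\overline\Delta$, put
$$\beta=p(u)\cdot(\ell(u)-\ell(u'))=F(u)-F(u')-\nabla F(u')\cdot(u-u').$$
Since $F$ is convex with a 3-Lipschitz gradient, [15, Theorem 2.1.5] gives
$$\tfrac16|\nabla F(u)-\nabla F(u')|^2\le\beta\le\tfrac32|u-u'|^2\le3.$$
The affine function represented by $\ell(u)-\ell(u')$ has value $\beta$ at $u$ and gradient $\nabla F(u)-\nabla F(u')$. Evaluating it at the vertices of $\Delta$ yields $|\ell(u)-\ell(u')|^2\le C\beta$.

Let $n\ge0$ be the gradient of $t\mapsto p(u)\cdot c(t)$ at $t(u)$. By Taylor's theorem, for small $\eta$,
$$n\cdot(t(u')-t(u))\ge\eta\beta-C|t(u')-t(u)|^2\ge\eta\beta-C\eta^2\beta\ge0.$$
Hence $n\cdot(t-t(u))\ge0$ for all $t\in K_F$. The cost is convex, so $t(u)$ minimizes it, with value $p(u)\cdot c(t_1)-\eta F(u)$.

**Uniqueness.** Let $t$ be any minimizer at $u\in\Delta$. The affine function $p(\cdot)\cdot c(t)$ lies above the differentiable function $e_{K_F}$ and touches it at $u$. It must be the tangent there, so $t=t(u)$. By construction, $t(u)$ depends only on $u$, $F(u)$ and $\nabla F(u)$. $\square$
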